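\documentclass[12pt, reqno, a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{rem}[definition]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\numberwithin{equation}{section}

\begin{document}

\title[Recovery in block spin Ising models on arbitrary graphs]
{Exact recovery in unfrustrated block spin Ising models on arbitrary graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider zero-field Ising models on $N$ sites whose couplings are positive inside two
hidden blocks and negative between them. The absolute values of the couplings are known and
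form an arbitrary connected weighted graph, so every temperature is allowed. For a fixed
error probability we determine the number of observations needed to recover the blocks
exactly, up to an absolute constant factor and an additive term of order $\log^2N$. It is
$\max_k k\log k/\lambda_k$, where $\lambda_k$ is the smallest mean interaction energy
between the parts of a partition into $k$ sets, and it is attained in polynomial time. In
several families of models we compute this number from the spectrum of the couplings, and
only the graph has to be known. The rate $\sqrt N\log N$, which L\"owe and Schubert found in
the critical two-block mean-field model, holds for all critical models whose couplings are
all of order $1/N$. For interactions of range $\ell$ on a $d$-dimensional torus, at the
mean-field critical temperature, $\sqrt N$ is replaced by its minimum with $\ell^{2/3}$,
$\ell^2/\log\ell$ or $\ell^d$ when $d=1$, $d=2$ or $d\ge3$, respectively.
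\end{abstract}

\maketitle

\section{Introduction}

Berthet, Rigollet and Srivastava \cite{BRS} asked how many independent configurations of an
Ising model one has to see in order to identify a hidden partition of its sites. In their
model $N$ sites are split into two halves. Two sites interact with strength $\beta/N$ if they
lie in the same half, and with strength $\alpha/N$ otherwise. The answer is of order
$\log N/(Z-Z')$, where $Z$ and $Z'$ are the spin correlations within and between the halves.
The difference $Z-Z'$ was computed in \cite{BRS} off the critical line $|\alpha|+\beta=2$, and
by L\"owe and Schubert \cite{LS} on that line. Ye \cite{Ye} studied recovery from Ising
samples on a stochastic block model graph. Limit theorems for block models with more geometry
(many blocks, bottlenecks, random edges) can be found in \cite{JLL}, \cite{LL} and \cite{BJS}.

Here we study the recovery problem for two antagonistic blocks on an arbitrary graph. To
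define the model, let $N\ge2$ and let $J$ be a symmetric $N\times N$ matrix with non-negative
entries and zero diagonal. We always assume that the graph with edge set
$E:=\{\{i,j\}:J_{ij}>0\}$ is connected. For $e=\{i,j\}$ and $\sigma\in\{\pm1\}^N$ we write
$J_e:=J_{ij}$ and $\sigma_e:=\sigma_i\sigma_j$. A set $S\subset\{1,\dots,N\}$ of any size is
encoded by $r:=\one_S-\one_{S^c}$. The Hamiltonian and the Gibbs measure are
\begin{equation}\label{model}
H_{J,S}(\sigma):=-\sum_{e\in E}J_er_e\sigma_e,\qquad
\mu_{J,S}(\sigma):=\frac{e^{-H_{J,S}(\sigma)}}{\sum_{\sigma'}e^{-H_{J,S}(\sigma')}}.
\end{equation}
The inverse temperature is absorbed in $J$. These models go back to Mattis \cite{Mattis}. By
Harary's theorem \cite{Harary} they are exactly the connected zero-field Ising models that are
\emph{unfrustrated}, meaning that every cycle has an even number of negative couplings. We
observe $n$ independent samples from $\mu_{J,S}$ and want to find the unordered pair
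$\{S,S^c\}$.

For $\alpha<0$ the model of \cite{BRS} has the form \eqref{model}, and the following is known.

\begin{theorem}\label{known}(cf.~\cite[Corollary 4.6]{BRS}, \cite[Theorem 1.3]{LS})
In the model with two halves let $-\beta<\alpha<0$. Put $T_N:=N$ if $|\alpha|+\beta<2$,
$T_N:=\sqrt N$ if $|\alpha|+\beta=2$, and $T_N:=1$ if $|\alpha|+\beta>2$. A semidefinite program
recovers the halves with probability $1-\delta$ once $n\ge C_{\alpha,\beta}T_N\log(N/\delta)$.
\end{theorem}

The proofs reduce the model to its two block magnetizations, which is possible only in mean
field. They leave open what takes the place of $Z-Z'$ on other graphs, and whether the
intermediate rate $\sqrt N\log N$ comes from criticality or from the complete graph. We
address both questions.

Let $\la\cdot\ra$ denote expectation in the ferromagnet $\mu_J:=\mu_{J,\emptyset}$, and call
\[
w_e:=J_e\la\sigma_e\ra
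\]
the \emph{mean energy} of the edge $e$. Griffiths' inequalities give $w_e\ge J_e\tanh J_e>0$.
For $2\le k\le N$ let $\lambda_k$ be the minimum, over all partitions of the sites into $k$
non-empty sets, of the sum of $w_e$ over the edges that join different sets. Define
\[
\Lambda_\delta(J):=\max_{2\le k\le N}\frac{k\log(k/\delta)}{\lambda_k}.
\]
Our main result is:

\begin{theorem}\label{main}
There is an absolute constant $C$ such that the following holds for every $N\ge2$, every $J$
as above and every $0<\delta\le1/8$.
\begin{enumerate}
\item[(a)] If an estimator, which may depend on $J$, recovers $\{S,S^c\}$ with probability at
least $1-\delta$ for every $S$, then
\[
n\ge\tfrac1{10}\,\Lambda_\delta(J).
\]
\item[(b)] There is a randomized polynomial-time algorithm which, given $J$ and $\delta$,
recovers $\{S,S^c\}$ with probability at least $1-\delta$ for every $S$, provided that
\[
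n\ge C\bigl(\Lambda_\delta(J)+\log N\,\log(N/\delta)\bigr).
\]
\end{enumerate}
For the statement on the running time, the numbers $e^{2J_e}$ are rational and encoded as in
\cite{GJ}.
\end{theorem}

\begin{rem}
Nothing is assumed about degrees, symmetry, expansion or temperature. The two bounds agree up
to an absolute factor as soon as $\Lambda_\delta(J)\ge\log N\log(N/\delta)$. Taking $k=N$, we
see that this holds whenever the mean energy per site, $\frac1N\sum_ew_e$, is at most
$1/\log N$. Some additive term is needed, because $\Lambda_\delta(J)\to0$ as all couplings
grow. We do not know whether $\log(N/\delta)$ would do in general.
\end{rem}

\begin{rem}
In the setting of Theorem \ref{known}, $\lambda_k$ is of order $k(Z-Z')$, and we get back the
expression $\log(N/\delta)/(Z-Z')$. In general, values $k<N$ matter because they detect
bottlenecks. For instance, a bridge of strength $\epsilon$ has mean energy
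$\epsilon\tanh\epsilon$. Hence $m$ such bridges force
$\Lambda_\delta(J)\ge\epsilon^{-2}\log(m/\delta)$.
\end{rem}

To obtain explicit rates one has to know the mean energies, and on a general graph there is no
limit theorem to compute them from. Our second result replaces the limit theorem by a scalar
equation. Let $\theta_1\ge\dots\ge\theta_N$ be the eigenvalues of $J$. Let $s_*$ be the
solution of
\begin{equation}\label{selfcons}
s=\Psi(s):=\frac1N\sum_{i=1}^N\frac{\theta_i^2}{1+s-\theta_i},\qquad s>\max(\theta_1-1,0).
\end{equation}
It exists and is unique, since $\Psi$ is continuous and decreasing and exceeds $s$ near the
left end of the interval. Let $u_i:=\sum_{e\ni i}w_e$ be the mean energy at the site $i$.

\begin{theorem}\label{energy}
Suppose that all row sums of $J$ are at most $\beta_1$. Then, with a constant $K$ depending
only on $\beta_1$,
\[
K^{-1}\min_iu_i\le s_*\le K\max_iu_i .
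\]
In particular, if $J$ is invariant under a transitive group of permutations, every $u_i$ is
within a factor $K$ of $s_*$.
\end{theorem}

In the next theorem, ``necessary'' is meant in the sense of Theorem \ref{main}(a).
``Sufficient'' means that semidefinite programs which use the edge set $E$, but not the values
$J_e$, recover $\{S,S^c\}$ with probability at least $1-\delta$ for every $S$.

\begin{theorem}\label{rates}
Let $0<\delta\le1/8$. The constants $c,C>0$ below depend only on $\beta_0$, $\beta_1$ and $d$.
\begin{enumerate}
\item[(a)] Let $N\ge3$ and $0<\beta_0/N\le J_{ij}\le\beta_1/N$ for all $i\ne j$. Then
$n\ge cT\log(N/\delta)$ is necessary and $n\ge CT\log(N/\delta)$ is sufficient, where
\[
T:=\begin{cases}\sqrt N+N(1-\theta_1)&\text{if }\theta_1\le1,\\
(\theta_1-1+N^{-1/2})^{-1}&\text{if }\theta_1\ge1.\end{cases}
\]
\item[(b)] Let the sites form the torus $(\Z/M\Z)^d$, let $\ell$ be an integer with
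$2\le\ell<M/2$, and let $J_{ij}=1/((2\ell+1)^d-1)$ if $0<\|i-j\|_\infty\le\ell$ and $J_{ij}=0$
otherwise. Then the same two statements hold with
\[
T:=\begin{cases}\min(\sqrt N,\ \ell^{2/3})&\text{if }d=1,\\
\min(\sqrt N,\ \ell^2/\log\ell)&\text{if }d=2,\\
\min(\sqrt N,\ \ell^d)&\text{if }d\ge3.\end{cases}
\]
\item[(c)] Let $J=\beta P$, where $0<\beta\le\beta_1$ and $P$ is the transition matrix of
simple random walk on a connected vertex- and edge-transitive graph. Then
$n\ge cs_*^{-1}\log(N/\delta)$ is necessary and $n\ge C(s_*^{-1}+\log N)\log(N/\delta)$ is
sufficient. For $\beta=1$, the condition $n\ge C\sqrt N\log(N/\delta)$ is sufficient on every
such graph.
\end{enumerate}
\end{theorem}

\begin{rem}
The estimator in (a) does not use $J$, so $J$ may depend on $S$. Thus (a) contains the rates
of Theorem \ref{known}, where $\theta_1=(|\alpha|+\beta)/2-\beta/N$. In (b) we have
$\theta_1=1$, which is the mean-field critical point. The case $\alpha>0$ of \cite{BRS} and
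\cite{LS}, in which the blocks show in the sizes of the couplings and not in their signs, is
not treated in this paper.
\end{rem}

Let us compare with two other lines of work. General methods for learning Ising models, such
as those of \cite{VMLC} and \cite{DDDK}, come with guarantees in terms of the sizes of the
couplings, and these guarantees do not improve at a critical point. Closer to our problem is
the recovery of $r$ from noisy copies of the products $r_e$ when the noise is
\emph{independent} over the edges. There the role of minimum cuts \cite{CSG}, of semidefinite
programming \cite{ABBS}, and of graph decompositions \cite{GHKM} is known. In our problem the
edge variables are strongly dependent, and even the usual union bound over partitions fails.
In the critical Curie--Weiss model every configuration has probability at least
$cN^{-1/4}2^{-N}$. So all $n$ observations are pure noise with probability at least
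$(cN^{-1/4})^n$, which is far larger than $2^{-N}$ when $n$ is of order $\sqrt N\log N$. The
main new tool is Theorem \ref{fluct}, which controls this dependence in every ferromagnet. The
graph-theoretic tools that we combine with it are credited where they are used.

Section 2 describes the algorithm. Section 3 contains the fluctuation estimates. Theorem
\ref{main} is proved in Section 4, and Theorems \ref{energy} and \ref{rates} are proved in
Section 5. Throughout, $\preceq$ is the semidefinite order, whereas $\le$ between matrices is
meant entrywise.

\section{The strategy for block recovery on a graph}

Let $\sigma^{(1)},\dots,\sigma^{(n)}$ be the observations and
$\hat\Sigma:=\frac1n\sum_{\nu}\sigma^{(\nu)}{\sigma^{(\nu)}}^T$. The change of variables
$\sigma_i\mapsto r_i\sigma_i$ shows that the partition function in \eqref{model} is the same for
all $S$. It also shows that the vectors $\eta^{(\nu)}:=(r_i\sigma_i^{(\nu)})_i$ are independent
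samples from $\mu_J$. The maximum likelihood estimator therefore maximizes
$\sum_{i,j}J_{ij}\hat\Sigma_{ij}x_ix_j$ over $x\in\{\pm1\}^N$. As in \cite{BRS} we relax this
problem to a semidefinite program. We do so only on a well connected piece of the graph, which
we then contract to a point before we continue.

Here is one step. Let $B_1,\dots,B_k$, $k\ge2$, be disjoint non-empty sets of sites, called
\emph{cells}. Suppose that we know $r$ up to a sign on each cell. That is, we have a vector
$\tau\in\{\pm1\}^N$ with
\begin{equation}\label{tau}
\tau_i=\zeta_ar_i\quad\text{for all }i\in B_a,\ a=1,\dots,k,
\end{equation}
for some unknown $\zeta\in\{\pm1\}^k$. Let $F\subset E$ be the set of edges that join two
different cells, and choose weights $0<D_e\le J_e$ for $e\in F$. Put $D_{ij}:=0$ for all other
pairs and
\[
\hat A_{ab}:=\sum_{i\in B_a,\,j\in B_b}D_{ij}\tau_i\tau_j\hat\Sigma_{ij}.
\]
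Let $\mathcal E^+$ be the set of positive semidefinite $k\times k$ matrices with unit diagonal.
We solve
\begin{equation}\label{sdp}
\max_{R\in\mathcal E^+}\tr(\hat AR).
\end{equation}

The success of \eqref{sdp} is governed by an electrical network on $\{1,\dots,k\}$. An edge
$e\in F$ between $B_a$ and $B_b$ becomes an edge between $a=a(e)$ and $b=b(e)$ with conductance
$\omega_e:=D_e\la\sigma_e\ra$. Parallel edges are allowed. Write
\[
\chi_e:=\one_{a(e)}-\one_{b(e)}\in\R^k,\qquad\nabla_ef:=\chi_e^Tf,\qquad
L:=\sum_{e\in F}\omega_e\chi_e\chi_e^T,
\]
and let $L^+$ be the pseudo-inverse of $L$. Let $\mathcal R:=\max_{e\in F}\chi_e^TL^+\chi_e$ be
the largest effective resistance across an edge. Let $\Delta:=\max_aL_{aa}$, and let $\gamma$ be
the second smallest eigenvalue of $L$.

\begin{theorem}\label{onestep}
Assume that the network is connected, and put
\[
\rho:=\min\Bigl(\mathcal R+\log k,\ \frac{1+\Delta}{\gamma}\Bigr),\qquad C_1:=10^6 .
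\]
There is an event of probability at least $1-k\exp(-n/(C_1\rho))$ on which, for all $\tau,\zeta$
satisfying \eqref{tau} and all $R\in\mathcal E^+$,
\begin{equation}\label{margin}
\tr\bigl(\hat A(\zeta\zeta^T-R)\bigr)\ge
\frac12\sum_{e\in F}\omega_e\bigl(1-\zeta_{a(e)}\zeta_{b(e)}R_{a(e)b(e)}\bigr).
\end{equation}
In particular, on this event $\zeta\zeta^T$ is the unique solution of \eqref{sdp}.
\end{theorem}

This is proved in Section 4. By \eqref{margin}, it suffices to solve \eqref{sdp} with an error
smaller than $\frac12\min_e\omega_e$. The signs of the entries $R_{a(e)b(e)}$ then determine
$\pm\zeta$.

We also need to find pieces of small resistance. The next lemma is a variant of the
decomposition theorem of Alev, Anari, Lau and Oveis Gharan \cite{AALO}. Its proof follows their
idea of cutting along level sets of the potential.

\begin{lemma}\label{piece}
In a loopless network with $k\ge2$ vertices and total conductance $W>0$ one can find, in
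polynomial time, a set $U$ of at least two vertices such that the network induced on $U$ is
connected and all its effective resistances are at most $4200\,k/W$.
\end{lemma}

\begin{proof}
Put $x:=W/k$. Give a set $A$ of vertices the mass $m(A):=\sum_{a\in A}(1+\deg(a)/x)$, where
$\deg(a)$ is the total conductance at $a$ in the whole network. The total mass is $3k$. Let
$\psi(y):=y-y^{3/4}$. Call a non-empty set $U$ \emph{dense} if the edges inside $U$ have total
conductance larger than $\frac x3\psi(m(U))$. The whole vertex set is dense, and no single
vertex is. Call a split of $U$ into non-empty sets $A,A'$ \emph{sparse} if the edges between
them have total conductance at most $\frac x{12}\min(m(A),m(A'))^{3/4}$.

For $0<y\le z$, concavity gives $(y+z)^{3/4}\le z^{3/4}+\frac34y^{3/4}$. Hence
$\psi(y+z)\ge\psi(y)+\psi(z)+\frac14y^{3/4}$. It follows that in a sparse split of a dense set at
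least one side is dense.

We start with the whole vertex set, and we pass to a dense side whenever we find a sparse
split. If the current set $U$ is disconnected, a component gives such a split. Otherwise, for
each pair $a\ne b$ in $U$ we compute the potential $\phi$ of the unit current from $a$ to $b$ in
the induced network, and we test the splits given by the level sets $A_t:=\{\phi\ge t\}$. After
at most $k$ rounds we reach a connected dense set $U$ for which none of these splits is sparse.

Fix $a\ne b$ in this set. Then $\phi(b)\le\phi\le\phi(a)$, and the resistance between $a$ and
$b$ is $\phi(a)-\phi(b)$. Suppose that $t\le\phi(a)$ and $y:=m(A_t)\le m(U)/2$. Then $a\in A_t$
and $b\notin A_t$, and the edges from $A_t$ to $U\setminus A_t$ have total conductance
$\Omega>\frac x{12}y^{3/4}$. Together they carry a current equal to one, and each carries it
outwards. So those along which $\phi$ drops by at most $2/\Omega$ have total conductance at least
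$\Omega/2$. Their lower endpoints lie in $A_{t-2/\Omega}\setminus A_t$. Thus lowering the level by
$2/\Omega\le24/(xy^{3/4})$ increases the mass by at least $\Omega/(2x)\ge y^{3/4}/24$.

Start at $t=\phi(a)$ and repeat this step until the mass exceeds $m(U)/2$. For each $j\ge0$, at
most $25\cdot2^{j/4}$ steps begin with $y\in[2^j,2^{j+1})$. In total the level is lowered by at
most
\[
\sum_{j\ge0}25\cdot2^{j/4}\cdot\frac{24}{x\,2^{3j/4}}<\frac{2100}x .
\]
Hence $\{\phi\ge\phi(a)-2100/x\}$ has more than half the mass of $U$. By symmetry, so has
$\{\phi\le\phi(b)+2100/x\}$. The two sets meet, and so $\phi(a)-\phi(b)\le4200/x$.
\end{proof}

Goldberg and Jerrum \cite[Theorem 2]{GJ} gave a fully polynomial randomized scheme that
approximates the correlations $\la\sigma_i\sigma_j\ra$ of any zero-field ferromagnet to within a
prescribed relative error. The algorithm of Theorem \ref{main}(b) can now be stated.
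\begin{enumerate}
\item Compute numbers $\tilde w_e>0$ such that, with probability at least $1-\delta/4$, we have
$w_e/2\le\tilde w_e\le w_e$ for all $e\in E$.
\item Let every site be a cell, and put $\tau:=\one$.
\item Form the network on the current cells with conductances $\tilde w_e$, and find a set $U$
of cells by Lemma \ref{piece}. Solve \eqref{sdp} for the cells in $U$, with $D_e=J_e$, to obtain
signs $\hat\zeta_a$. Multiply $\tau$ by $\hat\zeta_a$ on $B_a$ for each $a\in U$, and merge these
cells into one.
\item Repeat step (3) until one cell is left. Return the partition given by the signs of $\tau$.
\end{enumerate}
Which cells are merged does not depend on the observations. This allows us to use the same
observations in all steps.

\section{A fluctuation theorem}

We use three classical inequalities. They hold in every zero-field Ising model with
non-negative pair couplings. Griffiths' inequalities (see \cite[Chapter 3]{FV}) say that for
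products $X,X'$ of spins
\begin{equation}\label{gks}
\la X\ra\ge0\qquad\text{and}\qquad\la XX'\ra\ge\la X\ra\la X'\ra .
\end{equation}
Let $g$ be a centered Gaussian vector with covariances $\la\sigma_i\sigma_j\ra$. Newman's
inequality \cite{Newman} says that for all sites $i_1,\dots,i_{2p}$, not necessarily distinct,
\begin{equation}\label{newman}
\la\sigma_{i_1}\cdots\sigma_{i_{2p}}\ra\le\E(g_{i_1}\cdots g_{i_{2p}}).
\end{equation}

\begin{theorem}\label{fluct}
Let $0\le D_e\le J_e$ and $\omega_e:=D_e\la\sigma_e\ra$ for $e\in E$.
\begin{enumerate}
\item[(a)] With $C_0:=4\cdot10^4$ we have, for all real numbers $c_e$,
\[
\Bigl\la\Bigl(\sum_eD_ec_e\sigma_e\Bigr)^2\Bigr\ra\le
C_0\sum_e\omega_ec_e^2+C_0\Bigl(\sum_e\omega_e|c_e|\Bigr)^2 .
\]
\item[(b)] For all symmetric matrices $P_e$ of a common size with $0\preceq P_e\preceq I$,
\[
\Bigl\la\exp\Bigl(-\sum_eD_e\sigma_eP_e\Bigr)\Bigr\ra\preceq I .
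\]
\end{enumerate}
\end{theorem}

\begin{rem}
The first term in (a) would bound the variance if the $\sigma_e$ were independent. The second
term allows for collective fluctuations, and it is needed even after centering. Indeed, by the
non-Gaussian limit theorem of \cite{LS}, the Hamiltonian of the critical mean-field model
fluctuates on the scale $\sqrt N$, which is also the order of $\sum_ew_e$.
\end{rem}

\begin{proof}
(a) The idea is to remove a small part of the couplings, where smallness is measured by mean
energy, and to compare the two models.

\emph{Step 1.} In any ferromagnet let $X=\sum_ex_e\sigma_e$ with $x_e\ge0$. Let $X_g$ be the
same quadratic form in the Gaussian vector $g$. By \eqref{newman}, $\la X^p\ra\le\E X_g^p$. By
\eqref{gks}, each of the three terms in Wick's formula for $\E(g_ig_jg_{i'}g_{j'})$ is at most
$\la\sigma_i\sigma_j\sigma_{i'}\sigma_{j'}\ra$. Hence $\E X_g^2\le3\la X^2\ra$. Gaussian
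hypercontractivity \cite[Chapter 5]{Janson} gives $\|X_g\|_p\le(p-1)\|X_g\|_2$ for $p\ge2$, since
$X_g$ is a polynomial of degree two. Altogether, for integers $p\ge2$,
\begin{equation}\label{hyper}
\la X^p\ra\le(p-1)^p\bigl(3\la X^2\ra\bigr)^{p/2}.
\end{equation}

\emph{Step 2.} Let $\epsilon:=10^{-3}$, and let $q_e\in[0,1]$ satisfy
$\sum_eq_e\omega_e\le\epsilon$. For $y=(y_e)$ with $y_e\ge0$ put
$Y_y:=\sum_eq_eD_ey_e\sigma_e$, and let $Y:=Y_{\one}$. We claim that
\begin{equation}\label{small}
\la Y_y^2\ra\le40\sum_eq_e\omega_ey_e^2 .
\end{equation}
Let $\la\cdot\ra_0$ refer to the ferromagnet with couplings $J_e-q_eD_e$. Then
$\la X\ra=\la Xe^Y\ra_0/\la e^Y\ra_0$ for every $X$. All moments $\la Y^p\ra_0$ are non-negative
by \eqref{gks}. With $v:=\la Y^2\ra_0$, Jensen's inequality therefore gives
\[
1+\frac v2\le\la e^Y\ra_0=\frac1{\la e^{-Y}\ra}\le e^{\la Y\ra}\le e^\epsilon .
\]
So $v\le0.0021$ and $2e\sqrt{3v}\le1/2$. By \eqref{hyper}, and by Cauchy--Schwarz for $p=1$, we
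have $\la Y^p\ra_0\le(p\sqrt{3v})^p$ for all $p\ge1$. Since $p^p\le e^pp!$, this yields
\[
\la e^{2Y}\ra_0\le\sum_{p\ge0}(2e\sqrt{3v})^p\le2 .
\]
Using $\la e^Y\ra_0\ge1$, Cauchy--Schwarz, and \eqref{hyper} with $p=4$, we get
\[
\la Y_y^2\ra\le\la Y_y^2e^Y\ra_0\le\sqrt2\,\la Y_y^4\ra_0^{1/2}\le27\sqrt2\,\la Y_y^2\ra_0 .
\]
Now use $y_ey_{e'}\le(y_e^2+y_{e'}^2)/2$, and then expand $e^Y$. As all products of spins have
non-negative expectation,
\[
\la Y_y^2\ra_0\le\la Y_{y^2}Y\ra_0\le\la Y_{y^2}e^Y\ra_0=\la e^Y\ra_0\la Y_{y^2}\ra
\le e^\epsilon\sum_eq_e\omega_ey_e^2 ,
\]
where $y^2=(y_e^2)$. This proves \eqref{small}.

\emph{Step 3.} By \eqref{gks}, the left side of (a) does not decrease when $c_e$ is replaced by
$|c_e|$. We may therefore assume $c_e\ge0$ and restrict all sums to the edges with $D_ec_e>0$.
On these edges put
\[
m:=\sum_e\omega_ec_e,\qquad q_e:=\min(1,\epsilon c_e/m),\qquad y_e:=c_e/q_e ,
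\]
and let $q_e:=0$ on all others. Then $\sum_eq_e\omega_e\le\epsilon$ and
$Y_y=\sum_eD_ec_e\sigma_e$. Moreover,
\[
\sum_eq_e\omega_ey_e^2=\sum_e\frac{\omega_ec_e^2}{q_e}\le\sum_e\omega_ec_e^2+\frac{m^2}\epsilon .
\]
Thus (a) follows from \eqref{small}.

(b) We use a matrix version of the expansion that leads to the random current representation
\cite{Aiz}. Let $\E_{\mathrm u}$ be the average over uniformly distributed $\sigma$. Put
$Q_e:=J_eI-D_eP_e$, so that $\|Q_e\|\le J_e$ in operator norm. The matrix in (b) equals
\[
\E_{\mathrm u}\exp\Bigl(\sum_e\sigma_eQ_e\Bigr)\Big/
\E_{\mathrm u}\exp\Bigl(\sum_e\sigma_eJ_e\Bigr).
\]
Every average $\E_{\mathrm u}(\sigma_{e_1}\cdots\sigma_{e_p})$ is $0$ or $1$. Hence the numerator
has norm at most
\[
\sum_{p\ge0}\frac1{p!}\sum_{e_1,\dots,e_p}\E_{\mathrm u}(\sigma_{e_1}\cdots\sigma_{e_p})\,
\|Q_{e_1}\cdots Q_{e_p}\|\le\E_{\mathrm u}\exp\Bigl(\sum_e\sigma_eJ_e\Bigr).\qedhere
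\]
\end{proof}

We return to the setting of Theorem \ref{onestep} and consider the random signed Laplacian
\[
L_\sigma:=\sum_{e\in F}D_e\sigma_e\chi_e\chi_e^T,\qquad\la L_\sigma\ra=L .
\]
We need a matrix form of Theorem \ref{fluct}(a). Its second term leads to the problem of
localization of electrical flows, studied by Schild, Rao and Srivastava \cite{SRS}. To our
knowledge, the use of a heat kernel and its entropy for that problem is due to Gurel-Gurevich,
Nachmias and Sachdeva \cite{GNS}. We give the argument in full.

\begin{lemma}\label{second}
In the setting of Theorem \ref{onestep}, $\la L_\sigma L^+L_\sigma\ra\preceq2C_0\rho\,L$.
\end{lemma}

\begin{proof}
Fix $f\in\R^k$ and put $z_e:=\nabla_ef$. By continuity and scaling we may assume that $z_e\ne0$
for all $e\in F$ and that $f^TLf=\sum_e\omega_ez_e^2=1$. The random vector $\xi:=L_\sigma f$ is
orthogonal to $\one$. We have to show that $\la\xi^TL^+\xi\ra\le2C_0\rho$. For every $h\in\R^k$,
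Theorem \ref{fluct}(a) gives
\begin{equation}\label{test}
\la(h^T\xi)^2\ra\le C_0\sum_e\omega_ez_e^2(\nabla_eh)^2
+C_0\Bigl(\sum_e\omega_e|z_e|\,|\nabla_eh|\Bigr)^2 .
\end{equation}
For $h=\one_a$, Cauchy--Schwarz bounds the right side by
$C_0(1+\Delta)\sum_{e\ni a}\omega_ez_e^2$. Summing over $a$, we obtain
\[
\la\xi^TL^+\xi\ra\le\gamma^{-1}\la\xi^T\xi\ra\le2C_0(1+\Delta)/\gamma .
\]

For the other bound, define a probability vector by
$\pi_a:=\frac12\sum_{e\ni a}\omega_ez_e^2>0$. Let $\Pi:=\operatorname{diag}(\pi)$ and
$H_t:=e^{-t\Pi^{-1}L}\Pi^{-1}$. The vector $h_t^a:=H_t\one_a$ is the density, with respect to
$\pi$, of the irreducible reversible Markov chain with generator $-\Pi^{-1}L$ started at $a$. In
particular $h_t^a>0$ for $t>0$, $\sum_b\pi_bh_t^a(b)=1$, and $h_t^a\to\one$ as $t\to\infty$.

The matrix $H_t$ is symmetric, and $H_t\Pi H_t=H_{2t}$. For $y\perp\one$ we have
$H_ty=-\frac d{dt}e^{-t\Pi^{-1}L}L^+y$, and $e^{-t\Pi^{-1}L}L^+y$ tends to a multiple of $\one$.
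Therefore
\begin{equation}\label{green}
y^TL^+y=\int_0^\infty y^TH_ty\,dt=2\sum_a\pi_a\int_0^\infty(y^Th_t^a)^2\,dt .
\end{equation}
Apply \eqref{green} to $y=\xi$ and insert \eqref{test}. By \eqref{green} with $y=\chi_e$, the
first term of \eqref{test} contributes
\[
C_0\sum_e\omega_ez_e^2\,\chi_e^TL^+\chi_e\le C_0\mathcal R .
\]
For the second term write $h=h_t^a$, and let $\bar h_e$ be the average of $h$ over the two
endpoints of $e$. Our choice of $\pi$ gives $\sum_e\omega_ez_e^2\bar h_e=\sum_b\pi_bh(b)=1$. We
use Cauchy--Schwarz, then the fact that the logarithmic mean is at most the arithmetic mean,
and finally the equation $\Pi\,\partial_th=-Lh$:
\begin{align*}
\Bigl(\sum_e\omega_e|z_e|\,|\nabla_eh|\Bigr)^2
&\le\sum_e\omega_e\frac{(\nabla_eh)^2}{\bar h_e}
\le\sum_e\omega_e\,\nabla_eh\,\nabla_e\log h\\
&=-\frac d{dt}\sum_b\pi_bh_t^a(b)\log h_t^a(b).
\end{align*}
The integral of the last expression over $t\in(0,\infty)$ is $\log(1/\pi_a)$. So the second term
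contributes at most $2C_0\sum_a\pi_a\log(1/\pi_a)\le2C_0\log k$.
\end{proof}

\section{Proof of Theorem \ref{main}}

We first combine the estimates of Section 3 to analyze one step of the algorithm. The final
part of the argument is the method of Ahlswede and Winter \cite{AW}, normalized as in spectral
sparsification \cite{SS}.

\begin{proof}[Proof of Theorem \ref{onestep}]
Put $\Theta:=2C_0\rho$. Since $\mathcal R\le2/\gamma$, we have $\mathcal R\le2\rho\le\Theta$. On
the space $\one^\perp$, where $L$ is invertible, consider
\[
X(\sigma):=\Theta^{-1}L^{-1/2}L_\sigma L^{-1/2}=\sum_{e\in F}D_e\sigma_eP_e,\qquad
P_e:=\Theta^{-1}L^{-1/2}\chi_e\chi_e^TL^{-1/2}.
\]
Here $P_e\succeq0$ and $\|P_e\|\le\mathcal R/\Theta\le1$. The definition of $L$, Lemma
\ref{second} and Theorem \ref{fluct}(b) give, in this order,
\[
\la X\ra=\Theta^{-1}I,\qquad\la X^2\ra\preceq\Theta^{-1}I,\qquad\la e^{-X}\ra\preceq I .
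\]
For every real $x$ we have
\[
e^{-x/3}\le1-\frac x3+\frac{x^2}{18}+\frac19\bigl(e^{-x}-1+x\bigr).
\]
Indeed, the last two summands are non-negative. For $x\ge0$ the inequality holds without the
second of them, by Taylor's formula. For $x<0$ it holds without the first, by comparing power
series. Applying it to the eigenvalues of $X$ and taking expectations, we find
\[
\la e^{-X/3}\ra\preceq\Bigl(1-\frac1{3\Theta}+\frac1{18\Theta}+\frac1{9\Theta}\Bigr)I
=\Bigl(1-\frac1{6\Theta}\Bigr)I .
\]
The matrices $X_\nu:=X(\eta^{(\nu)})$ are independent copies of $X$. Repeated use of the
Golden--Thompson inequality $\tr e^{A+B}\le\tr(e^Ae^B)$ gives
\[
\E\tr\exp\Bigl(-\frac13\sum_{\nu=1}^nX_\nu\Bigr)\le ke^{-n/(6\Theta)} .
\]
If $\sum_\nu X_\nu$ has an eigenvalue below $n/(4\Theta)$, the trace on the left exceeds
$e^{-n/(12\Theta)}$. By Markov's inequality, the event
\[
\bar L:=\frac1n\sum_{\nu=1}^nL_{\eta^{(\nu)}}\succeq\frac14L
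\]
therefore has probability at least $1-ke^{-n/(12\Theta)}$, and $12\Theta\le C_1\rho$. This event
does not involve $\tau$ or $\zeta$.

For $R\in\mathcal E^+$ define $R'\in\mathcal E^+$ by $R'_{ab}:=\zeta_a\zeta_bR_{ab}$. If
$e=\{i,j\}$ with $i\in B_a$ and $j\in B_b$, then
\[
\tau_i\tau_j\hat\Sigma_{ij}=\zeta_a\zeta_b\,\frac1n\sum_\nu\eta_e^{(\nu)}
\qquad\text{and}\qquad\chi_e^TR'\chi_e=2(1-R'_{ab}).
\]
Hence, on our event,
\[
\tr\bigl(\hat A(\zeta\zeta^T-R)\bigr)=\tr(\bar LR')\ge\frac14\tr(LR'),
\]
which is \eqref{margin}. The right side is non-negative. It vanishes only if the range of $R'$
lies in the kernel of $L$, that is, only if $R'=\one\one^T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(b) The algorithm of Section 2 performs step (3) at most $N-1$ times, so it runs in polynomial
time. Condition on the outcome of step (1), which is independent of the observations, and
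assume that $w_e/2\le\tilde w_e\le w_e$ for all $e$. The sequence of partitions into cells is
then deterministic.

Consider a step that starts with $k$ cells. The total $\tilde w$-conductance between them is at
least $\lambda_k/2$. By Lemma \ref{piece}, all resistances in the network induced on $U$ are at
most $8400\,k/\lambda_k$. By Rayleigh's monotonicity principle, this remains true for the larger
conductances $w_e$. So Theorem \ref{onestep} applies to the cells in $U$ with
$\rho\le8400\,k/\lambda_k+\log N$, and
\[
\rho\log(k/\delta)\le8400\bigl(\Lambda_\delta(J)+\log N\log(N/\delta)\bigr).
\]
Take $C:=3\cdot8400\,C_1$. Then the event of Theorem \ref{onestep} fails in this step with
probability at most $k(\delta/k)^3\le\delta/k^2$.

The number $k$ decreases strictly from step to step. Hence all these events occur, except with
probability $\delta\sum_{k\ge2}k^{-2}<3\delta/4$. When they do, induction shows that $\tau$ agrees
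with $r$ or $-r$ on every cell at all times. At the end $\tau=\pm r$. Adding the error
probability $\delta/4$ of step (1) completes the proof of (b).

(a) This is Fano's argument. Fix $S$ and $k$, and let $B_1,\dots,B_k$ be a partition that attains
$\lambda_k$. Let $\partial B_a$ be the set of edges with exactly one endpoint in $B_a$. Replacing
$S$ by the symmetric difference $S\triangle B_a$ changes the sign of $r_e$ exactly for
$e\in\partial B_a$, and it does not change the partition function. Let $\PP_0$ and $\PP_a$ be the
laws of the $n$ observations under $S$ and $S\triangle B_a$. Their relative entropy is therefore
\[
\mathrm{KL}(\PP_a\,\|\,\PP_0)=2n\sum_{e\in\partial B_a}w_e .
\]
Put $m:=k$ if $k\ge3$ and $m:=1$ if $k=2$. The sets $S,S\triangle B_1,\dots,S\triangle B_m$ define
different partitions. In both cases the average of the relative entropies over $a\le m$ is
$4n\lambda_k/k$.

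Let $\mathcal A_a$ be the event that the estimator returns the partition defined by
$S\triangle B_a$. Then $\PP_a(\mathcal A_a)\ge1-\delta$ and
$\sum_{a\le m}\PP_0(\mathcal A_a)\le\delta$. The data processing inequality gives
\[
\mathrm{KL}(\PP_a\,\|\,\PP_0)\ge(1-\delta)\log\frac1{\PP_0(\mathcal A_a)}-\log2 .
\]
Average over $a\le m$ and use Jensen's inequality. Since $m\ge k/2$, $\delta\le1/8$ and
$\log2\le\frac14\log(k/\delta)$, we obtain
\[
\frac{4n\lambda_k}k\ge(1-\delta)\log\frac m\delta-\log2
\ge\Bigl(\frac78\cdot\frac34-\frac14\Bigr)\log\frac k\delta=\frac{13}{32}\log\frac k\delta .
\]
As $13/128>1/10$ and $k$ was arbitrary, (a) follows.
\end{proof}

\begin{rem}
The maximum likelihood estimator, with ties broken uniformly at random, has the largest
possible success probability for a uniformly random $S$. By symmetry, its success probability
is the same for all $S$. So it also succeeds under the condition of Theorem \ref{main}(b). It
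needs $J$ only up to a positive factor, so it does not need the temperature. We make no claim
about its running time.
\end{rem}

\section{Proofs of Theorems \ref{energy} and \ref{rates}}

Write $\Sigma_{ij}:=\la\sigma_i\sigma_j\ra$, $u_-:=\min_iu_i$ and $u_+:=\max_iu_i$. We compare
$\Sigma$ from both sides with the Green function of a random walk that is killed at a rate
proportional to the mean energy. This is in the spirit of the skeleton inequalities of Brydges,
Fr\"ohlich and Sokal \cite{BFS}.

\begin{proof}[Proof of Theorem \ref{energy}]
Fix $i\ne j$ and put $h:=\sum_xJ_{ix}\sigma_x$. Let $\la\cdot\ra_0$ refer to the ferromagnet in
which the couplings at $i$ are set to zero. Summing over $\sigma_i$ gives
\[
u_i=\frac{\la h\sinh h\ra_0}{\la\cosh h\ra_0},\qquad
\Sigma_{ij}=\frac{\la\sigma_j\sinh h\ra_0}{\la\cosh h\ra_0},\qquad
(J\Sigma)_{ij}=\frac{\la\sigma_jh\cosh h\ra_0}{\la\cosh h\ra_0}.
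\]
Let $v:=\la h^2\ra_0\le\beta_1^2$ and $y:=\la\sigma_jh\ra_0$. By \eqref{gks} and \eqref{newman},
\[
0\le\la h^{2p}\ra_0\le(2p-1)!!\,v^p,\qquad0\le\la\sigma_jh^{2p+1}\ra_0\le(2p+1)!!\,yv^p,
\]
and $\la\sigma_jh^3\ra_0\ge yv$. We insert these bounds into the power series, noting that
$h\cosh h-\sinh h=\sum_{p\ge1}2p\,h^{2p+1}/(2p+1)!$. The result is
\begin{gather*}
1\le\la\cosh h\ra_0\le e^{v/2},\qquad v\le\la h\sinh h\ra_0\le ve^{v/2},\\
y\le\la\sigma_j\sinh h\ra_0\le ye^{v/2},\qquad
\frac{yv}3\le\la\sigma_j(h\cosh h-\sinh h)\ra_0\le yve^{v/2}.
\end{gather*}
With $\kappa:=3e^{\beta_1^2}$ it follows that
\begin{equation}\label{cavity}
(1+u_i/\kappa)\,\Sigma_{ij}\le(J\Sigma)_{ij}\le(1+\kappa u_i)\,\Sigma_{ij}\qquad(i\ne j).
\end{equation}
On the diagonal, $\Sigma_{ii}=1$ and $(J\Sigma)_{ii}=u_i\le\beta_1$.

If $s>\max(\theta_1-1,0)$, the matrix $G_s:=((1+s)I-J)^{-1}$ has non-negative entries, by the
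Neumann series. Since $\tr J=0$, we also have $\frac1N\tr(JG_s)=\Psi(s)/(1+s)$.

First take $s:=\kappa u_+$. By \eqref{cavity}, $((1+s)I-J)\Sigma\ge I$. Multiplying from the left
by the positive Perron vector of $J$ shows that $1+s>\theta_1$. Multiplying by $G_s$ then gives
$\Sigma\ge G_s$. Hence
\[
u_+\ge\frac1N\tr(J\Sigma)\ge\frac{\Psi(s)}{1+\kappa\beta_1}.
\]
Since $\Psi$ is decreasing, $s_*\le\max(s,\Psi(s))\le Ku_+$, where
$K:=\max(\kappa,1+\kappa\beta_1)$.

Now take $s:=u_-/\kappa$ and suppose that $s>s_*$. By \eqref{cavity}, $((1+s)I-J)\Sigma\le I$, so
$\Sigma\le G_s$. This leads to
\[
u_-\le\frac1N\tr(J\Sigma)\le\Psi(s)\le\Psi(s_*)=s_*<u_-,
\]
which is impossible. Thus $u_-\le\kappa s_*\le Ks_*$.
\end{proof}

We record a consequence of \eqref{cavity} and the diagonal values:
\begin{equation}\label{harnack}
J\Sigma\le K\Sigma\qquad\text{and, by transposition,}\qquad\Sigma J\le K\Sigma .
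\end{equation}

\begin{proof}[Proof of Theorem \ref{rates}]
We write $\asymp$ for equality up to factors that depend only on $\beta_0$, $\beta_1$ and $d$. In
each case we will see that $u_-\asymp u_+$, so that both are of order $s_*$ by Theorem
\ref{energy}. Since $\lambda_N=\frac12\sum_iu_i$, Theorem \ref{main}(a) then shows that
$n\ge cs_*^{-1}\log(N/\delta)$ is necessary.

For sufficiency in (a) and (b) we use Theorem \ref{onestep} on cliques. Let $U$ be a set of
$m\ge2$ sites such that $J_{ij}\ge\epsilon/m$ and $\Sigma_{ij}\ge z$ for all $i\ne j$ in $U$, where
$0<\epsilon\le1$. Take the sites of $U$ as cells, and put $D_e:=\epsilon/m$. Then $\Delta\le1$ and
$\gamma\ge\epsilon z$. The solution of \eqref{sdp} does not depend on the common value of the
$D_e$. So the unweighted program finds the partition of $U$, except with probability
\begin{equation}\label{clique}
m\exp\bigl(-n\epsilon z/(2C_1)\bigr).
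\end{equation}

(a) Let $\bar\Sigma:=N^{-2}\sum_{i,j}\Sigma_{ij}$. All entries of $J^2$ are at least
$\beta_0^2/(3N)$, and $J^2\Sigma J^2\le K^4\Sigma$ by \eqref{harnack}. Hence
$\Sigma_{ij}\ge c\bar\Sigma$ for all $i,j$, and so $u_-\ge c'\bar\Sigma$. On the other hand, with
$h=\sum_xJ_{ix}\sigma_x$,
\[
u_i=\la\sigma_ih\ra=\la h\tanh h\ra\le\la h^2\ra\le\beta_1^2\bar\Sigma .
\]
Thus $u_-\asymp u_+\asymp\bar\Sigma\asymp s_*$. By \eqref{clique}, applied to the set of all sites,
$n\ge Cs_*^{-1}\log(N/\delta)$ is sufficient.

It remains to show that $s_*^{-1}\asymp T$. The row sums of $J$ show that $\theta_1\asymp1$. Let
$\phi$ be the positive unit eigenvector for $\theta_1$. The equation $J\phi=\theta_1\phi$ gives
$\phi_i\le\beta_1/(\theta_1\sqrt N)$. With $c_0:=\beta_0\theta_1^2/\beta_1^2$, the matrix
$J-c_0\phi\phi^T$ therefore has non-negative off-diagonal entries. By the Perron--Frobenius
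theorem, its largest eigenvalue belongs to the positive eigenvector $\phi$. This means that
$\theta_2\le\theta_1-c_0$. Since $\sum_i\theta_i^2\le\beta_1^2$, the terms with $i\ge2$ contribute
$O(1/N)$ to $\Psi(s_*)$. As $s_*\le K\beta_1$, the term with $i=1$ is at least of this order.
Equation \eqref{selfcons} thus becomes
\[
s_*(1+s_*-\theta_1)\asymp1/N .
\]
The two factors on the left differ by $|1-\theta_1|$, so the larger one is of order
$N^{-1/2}+|1-\theta_1|$. The larger factor is $s_*$ if $\theta_1\ge1$, and it is
$1+s_*-\theta_1$ if $\theta_1\le1$. In both cases $s_*^{-1}\asymp T$.

(b) By translation invariance all $u_i$ have the same value $u\asymp s_*$. Put $q:=2\ell+1$ and
$Q:=q^{-d}(I+(q^d-1)J)$. This is the transition matrix of a step that is uniform on
$\{-\ell,\dots,\ell\}^d$, and $Q\Sigma\le K\Sigma$ by \eqref{harnack}. Every integer of absolute
value at most $2\ell$ is a sum of three elements of $\{-\ell,\dots,\ell\}$ in at least
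$\binom{\ell+2}2\ge q^2/8$ ways. Hence $(Q^3)_{jx}\ge(8q)^{-d}$ whenever
$\|j-x\|_\infty\le2\ell$. For $\{i,j\}\in E$ this gives
\[
\Sigma_{ji}\ge K^{-3}\sum_x(Q^3)_{jx}\Sigma_{xi}\ge c\sum_xJ_{ix}\Sigma_{xi}=cu .
\]
Apply \eqref{clique} to each of the $N$ translates of $\{0,\dots,\ell\}^d$, with $\epsilon=2^{-d}$
and $z=cu$. If $n\ge Cs_*^{-1}\log(N/\delta)$, then with probability at least $1-\delta$ we find
the partition of every translate. Every edge lies in a translate, so this determines
$\{S,S^c\}$.

We now compute $s_*$. The eigenvalues of $Q$ are $\prod_{j=1}^df(p_j)$, where
$p\in\frac{2\pi}M\Z^d\cap(-\pi,\pi]^d$ and
\[
f(t):=\frac1q\sum_{|x|\le\ell}\cos(tx)=\frac{\sin(qt/2)}{q\sin(t/2)} .
\]
For $|t|\le2\pi/q$ we have $f(t)\ge0$ and $1-f(t)\asymp\ell^2t^2$. For $2\pi/q\le|t|\le\pi$ we
have $|f(t)|\le1/2$. Since $I-J$ is a multiple of $I-Q$, the eigenvalues $\theta(p)$ of $J$
satisfy
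\[
1-\theta(p)\asymp\min(1,\ell^2\|p\|_\infty^2).
\]
Moreover, $\frac1N\sum_p\theta(p)^2=1/(q^d-1)\le1/4$. By \eqref{selfcons} this implies
$s_*\le1/2$.

Choose $c_1\in(0,1)$, depending only on $d$, such that $\theta(p)\ge1/2$ whenever
$\ell\|p\|_\infty\le c_1$. All other $p$ together contribute $O(\ell^{-d})$ to $\Psi(s)$. For
$0\le t\le c_1$, the number of $p$ with $\ell\|p\|_\infty\le t$ is of order $1+N(t/\ell)^d$.
Summing the decreasing function $1/(s+t^2)$ against this count, we get for $0<s\le1/2$
\[
\Psi(s)\asymp\frac1{Ns}+\ell^{-d}\int_0^1\frac{t^{d-1}\,dt}{s+t^2}
\asymp\frac1{Ns}+\begin{cases}\ell^{-1}s^{-1/2}&\text{if }d=1,\\
\ell^{-2}\log(1/s)&\text{if }d=2,\\ \ell^{-d}&\text{if }d\ge3.\end{cases}
\]
Comparing $s_*=\Psi(s_*)$ with the first summand shows that $s_*$ is at least of order
$N^{-1/2}$. Comparing it with the second shows that $s_*$ is at least of order $\ell^{-2/3}$,
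$\ell^{-2}\log\ell$ or $\ell^{-d}$, respectively. Inserting these lower bounds into the
corresponding summands gives the matching upper bound. Hence $s_*^{-1}\asymp T$.

(c) Again all $u_i$ have the same value $u\asymp s_*$. Apply Theorem \ref{onestep} with the sites
as cells and $D_e=J_e$. All these weights are equal, so the program does not depend on $\beta$.
By edge-transitivity, every edge has effective resistance $\mathcal R$. Therefore
\[
\frac{Nu}2\,\mathcal R=\sum_ew_e\,\chi_e^TL^+\chi_e=\tr(LL^+)=N-1 .
\]
So $\rho\le2/u+\log N$, which gives the sufficient condition. If $\beta=1$, then $\theta_1=1$, and
the first term of \eqref{selfcons} yields $s_*\ge1/(Ns_*)$. Thus $s_*^{-1}\le\sqrt N$, and the
last assertion follows.
\end{proof}

\end{document}
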